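\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{The Least Order of Stein Operators\\ for Multivariate Gamma Convolutions}
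\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gamma convolution with $n$ atoms in dimension $d$ has a known differential Stein operator of order $n$. We ask how far this order can be lowered if polynomial coefficients of any degree are allowed. For all shapes, all directions and almost all lengths of the atoms, we describe every such operator. The least order of a characterising one is the number of factors per coordinate in the sparsest linear representation of the model, which is $n-d+1$ in general position. For operators of Langevin type, the least order is $n-d+1$ for every configuration of atoms, unless the shapes satisfy an explicit integrality condition. The proof combines the Kac--Rice and Euler--Jacobi formulas. Finally, we classify all finite gamma convolutions whose score function is rational.
\end{abstract}

\section*{Introduction}

A multivariate gamma convolution is a random vector $X=SZ$, where $S$ is a $d\times n$ matrix and $Z$ has independent gamma entries. Such vectors serve as additive risk factor models, and their densities are rarely explicit \citep{Bo09,La21}. To estimate them, \citet{GMM} recently constructed two Stein operators. One is an integral operator. The other is a differential operator with affine coefficients, which extends the univariate operator of \citet{AAPS}. They set the second one aside because its order is $n$, and they set the Langevin operator aside because the score $\nabla\log p$ is unavailable. This raises a question that does not seem to have been considered: \emph{what is the least order of a Stein operator with polynomial coefficients for $X$, and when is first order enough?}

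We give three answers. First, if the columns of $S$ have no accidental affine dependence, the least order of a characterising operator is the least $m$ such that, after a linear change of coordinates, every coordinate of $X$ involves at most $m$ factors (Theorem~\ref{th:simple}). Second, the natural higher-order version of the Langevin operator has least order exactly $n-d+1$, whatever the matrix $S$ of rank $d$ with distinct nonzero columns, provided the shapes avoid finitely many explicit hyperplanes (Theorem~\ref{th:langevin}). Third, with no such proviso, the score is rational if and only if $X$ is a linear isomorphic image of independent gamma variables and of certain bivariate blocks of total shape one (Theorem~\ref{th:score}).

Sections~\ref{s:gc} and~\ref{s:stein} contain the background on gamma convolutions and on polynomial Stein operators. The three theorems are proved in Sections~\ref{s:simple}, \ref{s:langevin} and~\ref{s:score}. Section~\ref{s:ex} treats some examples, and two technical lemmas are proved in the Appendix.

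\section{Background on gamma convolutions}\label{s:gc}

The class below was studied by \citet{Bo09} and \citet{La21}. Its moment generating functions are products of powers of affine forms. In the theory of hyperplane arrangements these are called master functions \citep{OT,Va95}, and we borrow some vocabulary from that theory.

\subsection{The class $\mathcal G_{d,n}$}

We write $\N=\{0,1,2,\dots\}$ and $[n]=\{1,\dots,n\}$.

\begin{definition}[Gamma convolution]
Let $s_1,\dots,s_n$ be distinct nonzero vectors spanning $\R^d$, called \emph{atoms}, and let $\alpha_1,\dots,\alpha_n>0$ be the \emph{shapes}. We write $X\sim\mathcal G_{d,n}(\alpha,s)$ if $X=SZ=\sum_js_jZ_j$ with independent $Z_j\sim\Gamma(\alpha_j,1)$.
\end{definition}

The atoms are usually taken in $\R_+^d$. We allow entries of any sign, which will be useful in Section~\ref{s:score}. The vector $X$ has a density $p$, and its moment generating function near the origin is
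\[
M(t)=\prod_{j=1}^n\ell_j(t)^{-\alpha_j},\qquad \ell_j(t)=1-\ip{s_j}{t}.
\]
For $J\subset[n]$ we put $Q_J=\prod_{j\in J}\ell_j$, $\alpha(J)=\sum_{j\in J}\alpha_j$ and $\rk J=\dim\spn(s_j:j\in J)$. We abbreviate $Q=Q_{[n]}$ and denote by $\bar Q_J$ the homogeneous part of top degree of $Q_J$. A \emph{basis} is a set $B\subset[n]$ with $|B|=\rk B=d$. A \emph{circuit} is a minimal set of linearly dependent atoms.

\subsection{Simple configurations and resonance}

\begin{definition}[Flats]\label{d:flat}
A \emph{flat} is a nonempty set of the form $F=\{j:\ell_j(t_0)=0\}$ with $t_0\in\R^d$. Thus a flat consists of all the atoms on some affine hyperplane that misses the origin. The atoms are \emph{simple} if $|F|=\rk F$ for every flat. The law of $X$ is \emph{non-resonant} if
\[
|F|-\rk F-\alpha(F)\notin\N\qquad\text{for every flat }F.
\]
\end{definition}

\begin{remark}[Scope of the two conditions]
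Fix directions $w_j$ and let $s_j=\rho_jw_j$. A circuit with relation $\sum c_jw_j=0$ can lie in a flat only if $\sum c_j/\rho_j=0$. Hence the atoms are simple for almost all lengths $\rho$, whatever the directions, and in particular whatever the zero pattern of $S$. Non-resonance holds for simple atoms with any shapes. It also holds for any atoms if all $\alpha_j\ge1$, or if no sum of shapes is an integer.
\end{remark}

\section{Background on polynomial Stein operators}\label{s:stein}

Upper bounds on the order of a Stein operator come from constructions, such as those of \citet{AAPS} and \citet{GMM}. Lower bounds are harder, because the degree of the coefficients is not bounded in advance. \citet{GMS} raised the minimality problem for products of normal variables. \citet{AGG} placed polynomial Stein operators in the Weyl algebra and described all those of the univariate Gaussian law. We adopt their point of view. We know of no earlier lower bound for multivariate gamma convolutions.

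On the algebraic side, the differential operators that annihilate a power of a product of linear forms have been much studied; see \citet{Wa17} and \citet{BS}. Those works ask whether the annihilator is generated by first-order operators. Under Lemma~\ref{l:fourier} below, this concerns the degree of the coefficients of a Stein operator. Its order corresponds to a different filtration.

\subsection{Definitions}

Write $D=\nabla_x$ and $\partial=\nabla_t$.

\begin{definition}[Stein operator]
A \emph{scalar Stein operator} for $X$ is a finite sum $L=\sum_\gamma a_\gamma(x)D^\gamma$, with real polynomials $a_\gamma$, such that $\E[Lf(X)]=0$ for all $f\in C_c^\infty(\R^d)$. If $L$ has order $m$, its \emph{principal symbol} is $\sum_{|\gamma|=m}a_\gamma(x)t^\gamma$. A \emph{Stein operator} is a map $\mathcal Tf=\sum_kL_kf_k$ on vector-valued test functions, with finitely many scalar Stein operators $L_k$ as components. Its \emph{order} is the largest order of a component. It is \emph{characterising} if no other probability law on $\R^d$ satisfies the same identities.
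\end{definition}

If $L$ is a scalar Stein operator, then so is $LR$ for every differential operator $R$ with polynomial coefficients. Put $\widehat L=\sum_\gamma t^\gamma a_\gamma(\partial)$, so that $Le^{\ip tx}=\widehat Le^{\ip tx}$. The map $L\mapsto\widehat L$ is bijective and reverses products. The order of $L$ is the largest degree of a coefficient of $\widehat L$.

\begin{lemma}[Fourier form]\label{l:fourier}
$L$ is a scalar Stein operator if and only if $\widehat LM=0$. In that case $\widehat L$ annihilates every branch of $M$ on $\{Q\neq0\}\subset\C^d$.
\end{lemma}

\begin{proof}
The Stein identity says that the tempered distribution $L^*p$ vanishes, and its Fourier transform is $w\mapsto(\widehat LM)(\im w)$. The quotient $(\widehat LM)/M$ is a rational function which depends on $M$ only through $\nabla\log M=\sum_j\alpha_js_j/\ell_j$.
\end{proof}

\begin{definition}[Langevin type]\label{d:langevin}
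A Stein operator is \emph{of Langevin type and order $k\ge1$} if it has one component for each multi-index $\gamma$ with $|\gamma|=k$, of the form
\[
L_\gamma=q(x)D^\gamma+\text{terms of order less than }k,
\]
where $q$ is a nonzero polynomial. We denote by $\lambda(X)$ the least such $k$.
\end{definition}

Such an operator exists exactly when, outside an algebraic hypersurface, every derivative of $p$ of order $k$ is a combination of lower derivatives with rational coefficients. Indeed, a distribution of finite order supported in $\{q=0\}$ is killed by a power of $q$. In particular, $\lambda(X)=1$ means that $\nabla p=Rp$ outside a hypersurface, for a single rational vector field $R$. We then say that the \emph{score is rational}. The operator is then the usual Langevin operator with denominators cleared. Composing with the $D_i$ shows that every order $k\ge\lambda(X)$ is also attained.

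\subsection{Operators with affine coefficients}

A polynomial vector field $\theta$ is \emph{tangent} if $\ell_j$ divides $\ip{s_j}{\theta}$ for every $j$. These are the logarithmic vector fields of the arrangement $\{Q=0\}$ \citep[Chapter~4]{OT}. For such a field put
\[
L_\theta=\ip{x}{\theta(D)}-b_\theta(D),\qquad b_\theta=\sum_j\alpha_j\frac{\ip{s_j}{\theta}}{\ell_j}.
\]

\begin{proposition}[Affine coefficients]\label{p:affine}
The scalar Stein operators with affine coefficients are the $L_\theta$, and $L_\theta$ has order $\deg\theta$. If $\det(\theta_1,\dots,\theta_d)$ has no zero on $\im\R^d$, then $\sum_iL_{\theta_i}f_i$ is characterising.
\end{proposition}

\begin{proof}
The operator $\ip\theta\partial-b$ annihilates $M$ if and only if $b=b_\theta$. Since the $\ell_j$ are pairwise non-proportional, $b_\theta$ is a polynomial exactly when $\theta$ is tangent. Moreover
\begin{equation}\label{e:conj}
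\widehat L_\theta=M\circ\ip\theta\partial\circ M^{-1}.
\end{equation}
Suppose a law with characteristic function $\varphi$ satisfies the $d$ identities, and let $u(w)=\varphi(w)/M(\im w)$. Then $\ip{\theta_i(\im w)}{\nabla u}=0$ in the sense of distributions for every $i$. Hence $\nabla u=0$ and $u=1$.
\end{proof}

The differential operator of \citet{GMM} corresponds to $\theta_i=Qe_i$. A cheaper choice is available. For $v\in\R^d\setminus\{0\}$, let
\[
J(v)=\{j:\ip{s_j}v\ne0\}
\]
be the set of factors that appear in $\ip vX$. The field $Q_{J(v)}v$ is tangent, and it gives the operator
\begin{equation}\label{e:Lv}
L_v=\ip vx\,Q_{J(v)}(D)-\sum_{j\in J(v)}\alpha_j\ip{s_j}v\,Q_{J(v)\setminus\{j\}}(D)
\end{equation}
of order $|J(v)|$.

\section{Characterising operators of least order}\label{s:simple}

Define
\[
\kappa(S)=\min_{v_1,\dots,v_d\text{ basis of }\R^d}\ \max_i|J(v_i)|.
\]
This is the least $m$ such that, for some invertible matrix $G$, each row of $GS$ has at most $m$ nonzero entries. The dual basis of $d$ independent atoms gives $\kappa(S)\le n-d+1$. By Proposition~\ref{p:affine}, every gamma convolution has a characterising operator $\sum_iL_{v_i}f_i$ of order $\kappa(S)$. For simple atoms this cannot be improved.

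\begin{theorem}[All Stein operators for simple atoms]\label{th:simple}
Let $X\sim\mathcal G_{d,n}(\alpha,s)$ have simple atoms and arbitrary shapes.
\begin{enumerate}[label=(\roman*)]
\item Every scalar Stein operator of order at most $m$ is a finite sum $\sum_vL_vR_v$, where $|J(v)|\le m$ and $R_v$ has polynomial coefficients and order at most $m-|J(v)|$.
\item The least order of a nonzero Stein operator is $\min_{v\ne0}|J(v)|$.
\item The least order of a characterising Stein operator is $\kappa(S)$.
\end{enumerate}
If moreover any $d$ atoms are independent, both orders equal $n-d+1$.
\end{theorem}

The proof uses a division lemma with control of degrees. For $K\subset[n]$, possibly empty, put
\[
E_K=\{t:\ell_j(t)=0\text{ for all }j\in K\},\qquad Y_K=E_K\times\spn(s_j:j\in K).
\]

\begin{lemma}[Division]\label{l:division}
Suppose the atoms are simple. If a polynomial $\sigma(t,\xi)$ of degree at most $m$ in $t$ vanishes on every $Y_K$, then it is a finite sum
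\[
\sigma=\sum_vc_v(t,\xi)\ip v\xi\,Q_{J(v)}(t),\qquad\deg_tc_v\le m-|J(v)|.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{a:division}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:simple}]
Let $L$ be a scalar Stein operator of order at most $m$. Write $\widehat L=\sum_{|\beta|\le k}h_\beta(t)\partial^\beta$ and $\sigma=\sum_{|\beta|=k}h_\beta(t)\xi^\beta$.

\step{Step 1: $\sigma$ vanishes on every $Y_K$.}
Suppose $E_K\neq\emptyset$. By simplicity, the functions $u_j=\ell_j$, $j\in K$, are part of a system of affine coordinates $(u,u')$, and no other $\ell_j$ vanishes at a general point of $E_K$. Express $\widehat L$ in these coordinates. Near such a point, $M$ is $\prod_{j\in K}u_j^{-\alpha_j}$ times a nonvanishing analytic function. So $(\widehat LM)/M$ is a Laurent series in $u$, whose part of total degree $-k$ is
\[
(-1)^k\sum_{|\beta|=k,\ \operatorname{supp}\beta\subset K}h_\beta(0,u')\,u^{-\beta}\prod_{j\in K}\frac{\Gamma(\alpha_j+\beta_j)}{\Gamma(\alpha_j)}.
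\]
Since $\widehat LM=0$, each $h_\beta$ in this sum vanishes on $E_K$. This says that $\sigma=0$ on $Y_K$.

\step{Step 2: proof of (i).}
Apply Lemma~\ref{l:division}. We may take the $c_v$ homogeneous of degree $k-1$ in $\xi$. The operator $\widehat L-\sum_vc_v(t,\partial)\widehat L_v$ annihilates $M$. It has order less than $k$, and its coefficients still have degree at most $m$. An annihilator of order zero is zero. Induction on $k$ therefore gives $\widehat L=\sum_v\widehat R_v\widehat L_v$ with the required degrees.

\step{Step 3: the two orders.}
Statement (ii) follows from (i). If $m<\kappa(S)$, the vectors $v$ with $|J(v)|\le m$ do not span $\R^d$, so some $z\neq0$ is orthogonal to all of them. The corresponding operators \eqref{e:Lv} commute with translation by $z$. By (i), $X+z$ satisfies every Stein identity of $X$ of order at most $m$, which proves (iii). Finally, if any $d$ atoms are independent, then $|J(v)|\ge n-d+1$ for all $v\ne0$.
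\end{proof}

\begin{remark}[Dimension one]
For $d=1$ the atoms are always simple. Thus the operator of \citet[Theorem~2.2]{AAPS} has minimal order when the scales are distinct, and it generates all polynomial Stein operators. This covers finite sums in the second Wiener chaos.
\end{remark}

\section{Operators of Langevin type}\label{s:langevin}

The characterising order depends on the geometry of the atoms, and it can fall far below $\kappa(S)$ when they are not simple (Section~\ref{s:interval}). In contrast, the order $\lambda(X)$ of Definition~\ref{d:langevin} depends only on $n$ and $d$, apart from resonances.

\begin{theorem}[Least order of Langevin type]\label{th:langevin}
Every $X\sim\mathcal G_{d,n}(\alpha,s)$ satisfies $\lambda(X)\le n-d+1$. If $X$ is non-resonant, then
\[
\lambda(X)=n-d+1.
\]
\end{theorem}

Section~\ref{s:upper} proves the upper bound. For the lower bound we construct a nonzero linear form that kills the principal symbol of every Stein operator of order $n-d$. It is first defined as a sum over critical points (Section~\ref{s:EJ}), and then related to Stein identities by averaging (Section~\ref{s:KR}).

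\subsection{The upper bound}\label{s:upper}

Let $\mathfrak a$ be the ideal generated by the forms $\bar Q_{J(v)}$, $v\ne0$. It contains all forms of degree $n-d+1$. This is classical in the theory of box splines \citep{DM}, and we recall the argument.

We show by downward induction on $|J|$ that $g\bar Q_J\in\mathfrak a$ for every form $g$ with $\deg g+|J|= n-d+1$. If the atoms outside $J$ do not span $\R^d$, then $J$ contains some $J(v)$ and we are done. Otherwise $|J|\le n-d$, so $\deg g\ge1$ and $g=\sum_{j\notin J}g_j\ip{s_j}t$. The induction hypothesis applies to each term.

Hence, for $|\gamma|=n-d+1$, we have $t^\gamma=\sum_{v\in V}c_{\gamma,v}\bar Q_{J(v)}$ with a finite set $V$ and homogeneous $c_{\gamma,v}$. Put $q(x)=\prod_{v\in V}\ip vx$. The scalar Stein operator
\[
L_\gamma=\sum_{v\in V}L_v\circ c_{\gamma,v}(D)\circ\frac{q(x)}{\ip vx}
\]
has principal symbol $q(x)t^\gamma$. So $\lambda(X)\le n-d+1$.

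\subsection{A sum over critical points}\label{s:EJ}

For $y\in(0,\infty)^n$ and $Q(c)\ne0$, put
\[
\Psi_y(c)=\sum_j\frac{y_js_j}{\ell_j(c)},\qquad H_y(c)=\nabla\Psi_y(c)=\sum_j\frac{y_js_js_j^\top}{\ell_j(c)^2}.
\]
A \emph{chamber} $\Delta$ is a connected component of $\{Q\ne0\}\subset\R^d$. Let $\epsilon_j$ be the sign of $\ell_j$ on $\Delta$, and let $C_\Delta$ be the open cone of all $x=\sum_jr_j\epsilon_js_j$ with $r_j>0$. For such $x$,
\begin{equation}\label{e:decay}
\ip cx=\sum_jr_j\epsilon_j-\sum_jr_j|\ell_j(c)|,\qquad c\in\Delta.
\end{equation}
So the strictly convex function $-\ip cx-\sum_jy_j\log|\ell_j(c)|$ attains its minimum on $\Delta$. It follows, as in \citet{Va95}, that $\Psi_y$ is a diffeomorphism from $\Delta$ onto $C_\Delta$. For real $x$, all complex solutions of $\Psi_y(c)=x$ are real, because
\[
\ip{\operatorname{Im}c}{\operatorname{Im}\Psi_y(c)}=\sum_jy_j\ip{s_j}{\operatorname{Im}c}^2/|\ell_j(c)|^2 .
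\]
Call $x\in\R^d$ \emph{regular} if it is not in the span of fewer than $d$ atoms. For regular $x$ and a polynomial $g$, define
\[
\Sigma_{x,y}(g)=\sum_{c:\,\Psi_y(c)=x}\frac{g(c)}{Q(c)\det H_y(c)}.
\]

\begin{proposition}[Euler--Jacobi identity]\label{p:EJ}
Let $x$ be regular.
\begin{enumerate}[label=(\roman*)]
\item If $\deg g<n-d$, then $\Sigma_{x,y}(g)=0$.
\item If $\deg g\le n-d$, then $\Sigma_{x,y}(g)$ does not depend on $y$. We denote it by $\Sigma_x(g)$.
\item If $B$ is a basis, $S_B$ the corresponding submatrix, and $x=\sum_{j\in B}x^B_js_j$, then
\[
\Sigma_x(Q/Q_B)=\frac1{\det(S_B)^2\prod_{j\in B}x_j^B}\ne0.
\]
\end{enumerate}
\end{proposition}

We use two standard facts on Grothendieck residues; see \citet[Chapter~5]{GH} and \citet{CDS}. Let $P=(P_1,\dots,P_d)$.
\begin{enumerate}[label=(G\arabic*)]
\item At an isolated zero $c$ of $P$, the residue $\operatorname{Res}_c[h/P]$ vanishes if $h$ lies in the local ideal of $P$. If $P=AG$ with a holomorphic matrix $A$, and $c$ is a nondegenerate zero of the holomorphic map $G$, then $\operatorname{Res}_c[h\det A/P]=h(c)/\det\nabla G(c)$.
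\item Suppose the $P_i$ are polynomials of degree $n$ whose leading forms have no common zero in $\C^d\setminus\{0\}$. Then $\sum_c\operatorname{Res}_c[h/P]=0$ if $\deg h<d(n-1)$. If $\deg h=d(n-1)$, the sum depends only on $h$ and on those leading forms.
\end{enumerate}
The obvious equations $Q(\Psi_y-x)=0$ have extra zeros, at infinity and on $\{Q=0\}$. We remove these by pairing $\Psi_y-x$ with tangent fields, a way of describing critical sets used by \citet{CDFV}.

\begin{proof}
\step{Step 1: choice of equations.}
For a complex tangent field $\theta$ of degree at most $n$, the function $P_\theta=\ip\theta{\Psi_y-x}$ is a polynomial of degree at most $n$. Its part of degree $n$ does not depend on $y$. Homogenise these polynomials in degree $n$. We claim that they have no common zero on the hypersurface $W\subset\mathbb P^d(\C)$ formed by $\{Q=0\}$ and the hyperplane at infinity.

Let $t_0\in\C^d$ with $F=\{j:\ell_j(t_0)=0\}$ nonempty. The field $\theta=Q_{F^c}(t)(t-t_0)$ is tangent, since $\ip{s_j}{t-t_0}=-\ell_j$ for $j\in F$. It satisfies
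\[
P_\theta(t_0)=-Q_{F^c}(t_0)\sum_{j\in F}y_j\neq0 .
\]
Now let $u\in\C^d\setminus\{0\}$ be a direction at infinity. The atoms with $\ip{s_j}u=0$ do not span $\R^d$, so they lie in a hyperplane $v^\perp$ spanned by atoms. Since $x$ is regular,
\begin{equation}\label{e:infty}
\ip vx\,\bar Q_{J(v)}(u)\ne0.
\end{equation}
Take $\theta=\mu^{n-|J(v)|}Q_{J(v)}v$, where $\mu$ is a linear form with $\mu(u)\ne0$. The leading form of $P_\theta$ does not vanish at $u$, and the claim follows.

Since $\dim W=d-1$, general fields $\theta_1,\dots,\theta_d$ give polynomials $P_i=P_{\theta_i}$ with no common zero on $W$. By compactness, the same fields work for all nearby $y$.

\step{Step 2: proof of (i) and (ii).}
Let $A$ be the matrix with rows $\theta_i$, so that $P=A(\Psi_y-x)$. On $\{\ell_j=0\}$ we have $As_j=0$. Therefore $\det A=QR$ for a polynomial $R$ of degree at most $dn-n$.

At a zero $c$ of $P$ we have $Q(c)\ne0$. If $\Psi_y(c)\neq x$, Cramer's rule puts $\det A$ in the local ideal of $P$. Applying (G1) to $gR=(g/Q)\det A$ at every zero, we get
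\[
\sum_c\operatorname{Res}_c[gR/P]=\Sigma_{x,y}(g).
\]
Since $\deg(gR)\le d(n-1)+\deg g-(n-d)$, (G2) gives (i). It also shows that $\Sigma_{x,y}(g)$ is locally constant in $y$ when $\deg g\le n-d$, which gives (ii).

\step{Step 3: proof of (iii).}
Fix $y_j$, $j\in B$, so that the point $c^0$ defined by $\ell_j(c^0)=y_j/x_j^B$, $j\in B$, lies in a chamber. Put $y_j=\eta$ for $j\notin B$ and let $\eta\downarrow0$. By the implicit function theorem, the solution $c$ in that chamber tends to $c^0$. Its term $1/(Q_B(c)\det H_y(c))$ tends to the value in (iii). It remains to show that the term of any other chamber tends to zero.

Let $c$ be the solution in such a chamber and put $z_j=y_j/\ell_j(c)$, so that $x=\sum_jz_js_j$. Since $x$ is regular, there is $\delta>0$, independent of $\eta$, such that the atoms with $|z_j|\ge\delta$ span $\R^d$. Hence $c$ stays bounded. Along a subsequence let $c\to c^*$, and put $F=\{j:\ell_j(c^*)=0\}$. The identity
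\[
\ip x{c-c^*}=-\sum_{j\in F}y_j+\sum_{j\notin F}z_j\ip{s_j}{c-c^*}
\]
shows that $\sum_{j\in F}y_j\to0$, so $F\cap B=\emptyset$. Thus $|Q_B(c)|$ and the least eigenvalue of $H_y(c)$ are bounded below.

Suppose $\det H_y(c)$ stayed bounded along a further subsequence. Then $H_y(c)=\sum_j(z_j^2/y_j)s_js_j^\top$ would be bounded, so $z_j\to0$ for $j\notin B$. This forces $c^*=c^0$, which is interior to a different chamber. Hence $\det H_y(c)\to\infty$, and the term tends to zero.
\end{proof}

\subsection{Averaging by the Kac--Rice formula}\label{s:KR}

We now take $y$ to be the gamma vector $Z$. For $c$ near the origin, $\Psi_Z(c)$ has the law of an exponential tilt of $X$. For $c$ in another chamber it is a gamma convolution with some signs reversed.

Given a chamber $\Delta$, let $M_\Delta=\prod_j(\epsilon_j\ell_j)^{-\alpha_j}$, and define a function $p_\Delta$ by
\begin{equation}\label{e:pDelta}
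\int\phi\,p_\Delta\,\dd x=\int_{\{\epsilon_jz_j>0\ \forall j\}}\phi(Sz)\prod_j\frac{|z_j|^{\alpha_j-1}e^{-z_j}}{\Gamma(\alpha_j)}\,\dd z,\qquad\phi\in C_c^\infty(\R^d).
\end{equation}
For $c\in\Delta$ we have $\sum_jz_j=\ip c{Sz}+\sum_j|\ell_j(c)z_j|$ on the domain of integration. So the integral converges and is holomorphic in $\alpha$ for $\operatorname{Re}\alpha_j>0$. The same identity shows that
\begin{equation}\label{e:tilt}
\Psi_Z(c)\ \text{ has density }\ e^{\ip cx}p_\Delta(x)/M_\Delta(c).
\end{equation}
In particular $M_\Delta$ is the Laplace transform of $p_\Delta$ on $\Delta+\im\R^d$. If $L$ is a scalar Stein operator for $X$, the Fourier transform of $e^{\ip c\cdot}L^*p_\Delta$ is $(\widehat LM_\Delta)(c+\im w)$, which vanishes by Lemma~\ref{l:fourier}. Thus
\begin{equation}\label{e:all}
L^*p_\Delta=0\qquad\text{for every chamber }\Delta.
\end{equation}

Call $J\subset[n]$ \emph{admissible} if $\rk J=d$ and
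\begin{equation}\label{e:adm}
|J\cap F|-\rk F-\alpha(F)\notin\N\qquad\text{for every flat }F.
\end{equation}
Non-resonance means that $[n]$ is admissible. Fix $J$. When all $\operatorname{Re}\alpha_j\ge1$, put
\[
I_\Delta(x)=\int_\Delta\frac{e^{\ip cx}}{Q_J(c)M_\Delta(c)}\,\dd c,\qquad x\in C_\Delta.
\]
The integral and all its derivatives in $x$ converge absolutely by \eqref{e:decay}, locally uniformly in $x$.

\begin{lemma}[Continuation in the shapes]\label{l:cont}
As a function of $\alpha$ with values in $C^\infty(C_\Delta)$, $I_\Delta$ extends holomorphically to all $\alpha\in\C^n$ satisfying \eqref{e:adm}.
\end{lemma}

\begin{proof}
See Appendix~\ref{a:cont}.
\end{proof}

Fix a connected component $\Omega$ of the set of regular points. The boundary of $C_\Delta$ contains no regular point. So either $\Omega\subset C_\Delta$, or $\Omega$ is disjoint from $C_\Delta$ and $p_\Delta=0$ on $\Omega$. Below, $\sum_\Delta$ runs over the chambers of the first kind.

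\begin{proposition}[A quadratic relation]\label{p:KR}
Let $J$ be admissible and let $g$ be a polynomial of degree at most $|J|-d$. Then, almost everywhere on $\Omega$,
\begin{equation}\label{e:quad}
\sum_\Delta p_\Delta(x)\,g(D)I_\Delta(x)=\Sigma_x(gQ_{J^c}).
\end{equation}
In particular, the sum vanishes if $\deg g<|J|-d$.
\end{proposition}

\begin{proof}
Suppose first that all $\alpha_j>1$. For $\phi\in C_c^\infty(\Omega)$, we compute
\[
\E\int_{\R^d}\frac{g(c)}{Q_J(c)}\,\phi(\Psi_Z(c))\,\dd c
\]
in two ways. By \eqref{e:tilt} and \eqref{e:decay}, it converges absolutely and equals $\int\phi\sum_\Delta p_\Delta\,g(D)I_\Delta\,\dd x$. On the other hand, fix $Z$ and substitute $x=\Psi_Z(c)$ in each chamber. This gives $\E\int\phi(x)\Sigma_{x,Z}(gQ_{J^c})\,\dd x$. Since $\deg(gQ_{J^c})\le n-d$, the integrand does not depend on $Z$, by Proposition~\ref{p:EJ}. This proves \eqref{e:quad} for $\alpha\in(1,\infty)^n$.

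Tested against $\phi$, the left side of \eqref{e:quad} is holomorphic on the set of $\alpha$ with $\operatorname{Re}\alpha_j>0$ that satisfy \eqref{e:adm}. This set is a convex domain with finitely many complex hyperplanes removed, so it is connected. The right side does not depend on $\alpha$. The identity therefore holds on the whole set. The last assertion is Proposition~\ref{p:EJ}(i).
\end{proof}

\begin{proposition}[Lower bound]\label{p:lower}
If $J$ is admissible, then $\lambda(X)\ge|J|-d+1$.
\end{proposition}

\begin{proof}
Let $r=|J|-d$, and let $B\subset J$ be a basis. Suppose $\lambda(X)\le r$. Then there is a scalar Stein operator $L$ of order $r$ with principal symbol $q(x)\bar Q_{J\setminus B}(t)$, where $q\ne0$. By \eqref{e:all}, for $\phi\in C_c^\infty(\Omega)$,
\[
\sum_\Delta\int p_\Delta\,L(\phi I_\Delta)\,\dd x=0.
\]
Expand by the Leibniz rule. By Proposition~\ref{p:KR}, the terms with fewer than $r$ derivatives on $I_\Delta$ cancel in the sum over $\Delta$. The remaining terms give
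\[
\int\phi(x)\,q(x)\,\Sigma_x(\bar Q_{J\setminus B}\,Q_{J^c})\,\dd x=0.
\]
The polynomial $\bar Q_{J\setminus B}Q_{J^c}$ differs from $Q/Q_B$ by terms of degree less than $n-d$. By Proposition~\ref{p:EJ}(i) and (iii), the last factor in the integral is continuous and nowhere zero. So $q=0$ on $\Omega$, a contradiction.
\end{proof}

Taking $J=[n]$ completes the proof of Theorem~\ref{th:langevin}.

\begin{remark}[Related identities]
The double computation above is the Kac--Rice formula \citep{AW} for the random field $c\mapsto\Psi_Z(c)$. The $I_\Delta$ are hypergeometric integrals of the kind studied by \citet{MTV}, and \eqref{e:quad} is in the spirit of the twisted period relations of \citet{CM}. A commutative relative of $\lambda(X)-1$ is the top degree of a Solomon--Terao algebra \citep{AMMN,CCZZ}. That algebra involves only tangent fields, which correspond to affine coefficients, and it does not depend on the shapes.
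\end{remark}

\subsection{Total order and free arrangements}

Consider Stein operators $\sum_{i=1}^dL_if_i$ on vector fields. The \emph{total order} is the sum of the orders $m_i$ of the $L_i$. The operator is \emph{$\C$-elliptic} if, for some $x$, its $d$ principal symbols have no common zero in $\C^d\setminus\{0\}$, as is the case for the Langevin operator.

Call the atoms \emph{free} if there are tangent fields $\theta_1,\dots,\theta_d$, independent at some point, whose degrees add up to $n$. By Saito's criterion \citep[Chapter~4]{OT}, this means that the cone over $\{Q=0\}$ is a free arrangement.

\begin{corollary}[Total order]\label{c:total}
If $X$ is non-resonant, every $\C$-elliptic Stein operator on vector fields has total order at least $n$. If the atoms are free, this bound is attained by a characterising operator with affine coefficients.
\end{corollary}

\begin{proof}
The resultant of the principal symbols is a nonzero polynomial in $x$. By Macaulay's theorem over the field $\R(x)$, they generate all forms of degree $k=\sum_im_i-d+1$. Clearing denominators as in Section~\ref{s:upper} gives an operator of Langevin type and order $k$. So $\sum_im_i\ge n$ by Theorem~\ref{th:langevin}.

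The determinant of $d$ tangent fields is always divisible by $Q$. For free atoms, $\det(\theta_1,\dots,\theta_d)$ is therefore a nonzero constant times $Q$, and $\sum_iL_{\theta_i}f_i$ is characterising. By Cramer's rule, $Q_{J(v)}v=\sum_ic_i\theta_i$ with polynomials $c_i$ of degree at most $|J(v)|-\deg\theta_i$. Thus $\ip vx\bar Q_{J(v)}$ lies in the ideal of the principal symbols, and \eqref{e:infty} gives $\C$-ellipticity.
\end{proof}

\section{Gamma convolutions with a rational score}\label{s:score}

By Theorem~\ref{th:langevin}, a non-resonant gamma convolution has a rational score only if $n=d$. Resonance produces further examples, through the formula of \citet{CR} for Dirichlet means. We show that these are the only ones. The question is akin to that of \citet{EKP}, who ask when the Fourier transform of an elementary function is elementary.

\begin{theorem}[Classification of rational scores]\label{th:score}
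The score of $X\sim\mathcal G_{d,n}(\alpha,s)$ is rational if and only if $\R^d=V_1\oplus\dots\oplus V_k$, where every atom lies in some $V_i$ and each $V_i$ is of one of two kinds:
\begin{enumerate}[label=(\alph*)]
\item a line containing exactly one atom;
\item a plane containing at least three atoms, which all lie on one affine line and whose shapes add up to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\step{($\Leftarrow$) Explicit densities.}
The components of $X$ in the $V_i$ are independent, so it suffices to treat one block. Case (a) is a gamma law. In case (b), choose coordinates with $s_j=(a_j,1)$. Then $X=(GU,G)$, where $G$ is standard exponential and $U$ is an independent Dirichlet mean. By \citet{CR}, $\E[(z-U)^{-1}]=\prod_j(z-a_j)^{-\alpha_j}$ for $\operatorname{Im}z>0$. Stieltjes inversion gives
\begin{equation}\label{e:CR}
p(x)=\frac{e^{-x_2}}\pi\,\sin\Bigl(\pi\sum_{j:\,a_jx_2<x_1}\alpha_j\Bigr)\prod_j|x_1-a_jx_2|^{-\alpha_j}\,\mathbf 1_{x_2>0}.
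\end{equation}
The sine and the indicator are locally constant outside finitely many lines, so the score is rational.

\step{($\Rightarrow$) Step 1: every circuit lies in a flat $F$ with $\alpha(F)=1$.}
Suppose $\lambda(X)=1$ and let $C$ be a circuit. Extend it to a set $J$ of rank $d$ with $d+1$ elements. Then $C$ is the only circuit in $J$. By Proposition~\ref{p:lower}, $J$ is not admissible, so \eqref{e:adm} fails for some flat $F$. But $|J\cap F|\le\rk F+1$ and $\alpha(F)>0$. Therefore $|J\cap F|=\rk F+1$ and $\alpha(F)=1$. The set $J\cap F$ is dependent, so it contains $C$. A flat contains no two parallel atoms, and so $|C|\ge3$.

\step{Step 2: degenerations.}
By Lemma~\ref{l:fourier}, $\lambda(X)=1$ means that there are polynomials $q\ne0$ and $b_i$ with
\begin{equation}\label{e:R}
t_i\,q(\partial)M=b_i(\partial)M,\qquad i=1,\dots,d.\tag{R}
\end{equation}
Property (R) is invariant under affine changes of $t$.

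Call a function \emph{conic} if it is a nonzero constant times $\prod_j\mu_j^{-\beta_j}$, where $\beta_j>0$ and the $\mu_j$ are nonzero real linear forms spanning the dual space. Let $N$ be conic. Merge proportional forms, and choose a point $t_0$ where no form vanishes. Then $N(t_0-t)/N(t_0)$ is the moment generating function of a gamma convolution with atoms $\mu_j/\mu_j(t_0)$. This has two consequences. Step~1 applies to any conic function with property (R). Also, $b(\partial)N\ne0$ for every polynomial $b\ne0$, because a density times a nonzero polynomial is not zero.

We use a scaling argument familiar from Gr\"obner deformations \citep{SST}. Suppose a function $M$ satisfies (R). Suppose that, in affine coordinates $(t',t'')$ and for suitable branches,
\[
M_\eta(t',t'')=\eta^aM(\eta t',t'')\longrightarrow N_1(t')N_2(t'')\qquad(\eta\downarrow0)
\]
locally uniformly on a nonempty complex open set, with $N_1$ and $N_2$ conic. We claim that $N_1$ and $N_2$ satisfy (R).

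Rescale (R) and multiply by a power of $\eta$. We obtain $t_iq_\eta(\partial)M_\eta=b_{i,\eta}(\partial)M_\eta$, where $q_\eta\to q_0\ne0$ and $b_{i,\eta}$ is a Laurent polynomial in $\eta$. It has no negative power of $\eta$, since otherwise its most singular coefficient would annihilate the conic function $N_1N_2$. So $N_1N_2$ satisfies (R) with $q_0$. The derivatives $(\partial'')^\beta N_2$ are linearly independent. Choose $\beta$ such that $(\partial'')^\beta$ has a nonzero coefficient in $q_0$, and compare the coefficients of $(\partial'')^\beta N_2$ in the equations for the variables $t'$. This gives (R) for $N_1$. The same comparison with the roles exchanged gives it for $N_2$.

We apply the claim three times. Let $F$ be a flat, and choose a flat $F'\supset F$ of rank $d$. Write $M_F=\prod_{j\in F}\ell_j^{-\alpha_j}$.
\begin{enumerate}[label=(\arabic*)]
\item Scaling all variables about the point $E_{F'}$ shows that the conic function $M_{F'}$ satisfies (R).
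\item Taking $\{t'=0\}=E_F$ in $M_{F'}$ shows that $M_F$, as a conic function of $\rk F$ variables, satisfies (R).
\item If $\rk F\ge2$ and $e\in F$, taking $t'=\ell_e$ in $M_F$ shows that the restriction of $\prod_{j\in F\setminus\{e\}}\ell_j^{-\alpha_j}$ to $\{\ell_e=0\}$ satisfies (R).
\end{enumerate}

\step{Step 3: every circuit has three elements.}
Suppose a circuit $C$ has at least four elements. Let $F\supset C$ be a flat with $\alpha(F)=1$, and let $e\in C$. The conic function in (3) has total shape $1-\alpha_e<1$. The restrictions of the $\ell_j$, $j\in C\setminus\{e\}$, form a circuit with at least three elements. They are therefore pairwise non-proportional, and they remain a circuit after merging. This contradicts Step~1.

\step{Step 4: the decomposition.}
Call two atoms equivalent if they are equal or lie on a common circuit. This is an equivalence relation, and the spans of the classes form a direct sum \citep[Chapter~4]{Ox}. A class with one atom is of kind (a).

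Let $K$ be a larger class. Suppose it contains independent atoms $a,b,c$. By Step~3 there are circuits $\{a,b,b'\}$ and $\{a,c,c'\}$. Then $b,b',c,c'$ span a space of dimension three, and any three of them are independent. They form a circuit of size four, which is impossible. So $\rk K=2$.

Any three atoms of $K$ form a circuit and hence lie in a flat. Thus all atoms of $K$ lie on one affine line that misses the origin, and $K$ is itself a flat. By (2), $M_K$ satisfies (R). Step~1 applied to $M_K$ gives $\alpha(K)=1$, so $K$ is of kind (b).
\end{proof}

\section{Examples}\label{s:ex}

\subsection{Generic and sparse loadings}

\citet{GMM} illustrate the cost of their differential operator with $n=10$ and $d=5$. For almost every such $S$, Theorem~\ref{th:simple} lowers the order from $10$ to $6$, and shows that no nonzero polynomial Stein operator of order $5$ exists. For fixed $d$ and generic $S$, growth of the order with $n$ is unavoidable. This supports their preference for the integral operator.

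Sparse models behave differently. In the common shock model $X_i=a_iZ_i+b_iZ_0$, with $a_i,b_i>0$, there are $d+1$ atoms. The operators $L_{e_i}$ have order $2$ and characterise the law in every dimension.

\subsection{Shocks spread over intervals}\label{s:interval}

Let the coordinates represent $d$ periods, and let each interval of periods share one shock equally:
\[
s_{ij}=\frac{e_{i+1}+\dots+e_j}{j-i},\qquad0\le i<j\le d,\qquad n=\frac{d(d+1)}2.
\]
We have $\ip{s_{ij}}v\ne0$ exactly when the partial sums of $v$ at $i$ and $j$ differ. For $v\ne0$ this happens for at least $d$ pairs, with equality when just one partial sum is nonzero. So $\kappa(S)=d$.

Put $u_0=0$ and $u_i=\sum_{h\le i}(1-t_h)$. Then $\ell_{ij}=(u_j-u_i)/(j-i)$, so $\{Q=0\}$ is the braid arrangement. The fields $\theta_k=\sum_{i=1}^du_i^k\partial_{u_i}$, $k\ge1$, are tangent, and $\det(\theta_1,\dots,\theta_d)$ is a nonzero constant times $Q$. The atoms are therefore free, and Corollary~\ref{c:total} is sharp with orders $1,2,\dots,d$.

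Moreover $[\theta_2,\theta_k]=(k-2)\theta_{k+1}$, as for the Virasoro constraints of matrix models. By \eqref{e:conj}, a law that satisfies the identities of $L_{\theta_1},L_{\theta_2},L_{\theta_3}$ satisfies those of all the $L_{\theta_k}$. Hence an operator of order $3$ characterises $X$, for every $d$ and all shapes. So simplicity cannot be dropped from Theorem~\ref{th:simple}. For the same model with non-resonant shapes, Theorem~\ref{th:langevin} gives $\lambda(X)=d(d-1)/2+1$.

\subsection{Resonant shapes}

Take $n\ge3$ atoms on an affine line in the plane that misses the origin. Theorem~\ref{th:langevin} gives $\lambda(X)=n-1$ unless the total shape belongs to $\{1,\dots,n-2\}$. When the total shape is $1$, \eqref{e:CR} gives $\lambda(X)=1$. So non-resonance cannot be dropped either.

Two cases are not settled here: the least characterising order for non-simple atoms, and the exact value of $\lambda(X)$ at a general resonance. For the latter, Proposition~\ref{p:lower} gives a lower bound and Theorem~\ref{th:score} decides when the value is one.

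\begin{thebibliography}{99}\small

\bibitem[Abe et~al.(2019)]{AMMN}
T.~Abe, T.~Maeno, S.~Murai, and Y.~Numata. Solomon--Terao algebra of hyperplane arrangements. \emph{J. Math. Soc. Japan}, 71:1027--1047, 2019.

\bibitem[Arras et~al.(2020)]{AAPS}
B.~Arras, E.~Azmoodeh, G.~Poly, and Y.~Swan. Stein characterizations for linear combinations of gamma random variables. \emph{Braz. J. Probab. Stat.}, 34:394--413, 2020. Numbering as in arXiv:1709.01161.

\bibitem[Aza\"is and Wschebor(2009)]{AW}
J.-M. Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem[Azmoodeh et~al.(2022)]{AGG}
E.~Azmoodeh, D.~Gasbarra, and R.~E. Gaunt. Polynomial Stein operators: a noncommutative algebra perspective. arXiv:2212.07321, 2022.

\bibitem[Bath and Saito(2022)]{BS}
D.~Bath and M.~Saito. Twisted logarithmic complexes of positively weighted homogeneous divisors. arXiv:2203.11716, 2022.

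\bibitem[Bondesson(2009)]{Bo09}
L.~Bondesson. On univariate and bivariate generalized gamma convolutions. \emph{J. Statist. Plann. Inference}, 139:3759--3765, 2009.

\bibitem[Cai et~al.(2026)]{CCZZ}
H.~Cai, H.~Chen, S.~Zeng, and S.~Zhang. Solomon--Terao algebras: top degree, dimension, and homology. arXiv:2610.16951, 2026.

\bibitem[Cattani et~al.(1996)]{CDS}
E.~Cattani, A.~Dickenstein, and B.~Sturmfels. Computing multidimensional residues. In \emph{Algorithms in Algebraic Geometry and Applications}, pages 135--164. Birkh\"auser, 1996.

\bibitem[Cho and Matsumoto(1995)]{CM}
K.~Cho and K.~Matsumoto. Intersection theory for twisted cohomologies and twisted Riemann's period relations I. \emph{Nagoya Math. J.}, 139:67--86, 1995.

\bibitem[Cifarelli and Regazzini(1990)]{CR}
D.~M. Cifarelli and E.~Regazzini. Distribution functions of means of a Dirichlet process. \emph{Ann. Statist.}, 18:429--442, 1990.

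\bibitem[Cohen et~al.(2011)]{CDFV}
D.~Cohen, G.~Denham, M.~Falk, and A.~Varchenko. Critical points and resonance of hyperplane arrangements. \emph{Canad. J. Math.}, 63:1038--1057, 2011.

\bibitem[Dahmen and Micchelli(1985)]{DM}
W.~Dahmen and C.~A. Micchelli. On the local linear independence of translates of a box spline. \emph{Studia Math.}, 82:243--263, 1985.

\bibitem[Etingof et~al.(2002)]{EKP}
P.~Etingof, D.~Kazhdan, and A.~Polishchuk. When is the Fourier transform of an elementary function elementary? \emph{Selecta Math.}, 8:27--66, 2002.

\bibitem[Gaunt et~al.(2020)]{GMS}
R.~E. Gaunt, G.~Mijoule, and Y.~Swan. Some new Stein operators for product distributions. \emph{Braz. J. Probab. Stat.}, 34:795--808, 2020.

\bibitem[Gonin et~al.(2026)]{GMM}
L.~Gonin, E.~Masiello, and V.~Maume-Deschamps. A kernel approach to multivariate generalized gammas convolutions. arXiv:2609.24681, 2026.

\bibitem[Griffiths and Harris(1978)]{GH}
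P.~Griffiths and J.~Harris. \emph{Principles of Algebraic Geometry}. Wiley, 1978.

\bibitem[Laverny et~al.(2021)]{La21}
O.~Laverny, E.~Masiello, V.~Maume-Deschamps, and D.~Rulli\`ere. Estimation of multivariate generalized gamma convolutions through Laguerre expansions. \emph{Electron. J. Stat.}, 15:5158--5202, 2021.

\bibitem[Markov et~al.(1997)]{MTV}
Y.~Markov, V.~Tarasov, and A.~Varchenko. The determinant of a hypergeometric period matrix. arXiv:alg-geom/9709017, 1997.

\bibitem[Orlik and Terao(1992)]{OT}
P.~Orlik and H.~Terao. \emph{Arrangements of Hyperplanes}. Springer, 1992.

\bibitem[Oxley(2011)]{Ox}
J.~Oxley. \emph{Matroid Theory}. Oxford University Press, second edition, 2011.

\bibitem[Saito et~al.(2000)]{SST}
M.~Saito, B.~Sturmfels, and N.~Takayama. \emph{Gr\"obner Deformations of Hypergeometric Differential Equations}. Springer, 2000.

\bibitem[Varchenko(1995)]{Va95}
A.~Varchenko. Critical points of the product of powers of linear functions and families of bases of singular vectors. \emph{Compositio Math.}, 97:385--401, 1995.

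\bibitem[Walther(2017)]{Wa17}
U.~Walther. The Jacobian module, the Milnor fiber, and the $D$-module generated by $f^s$. \emph{Invent. Math.}, 207:1239--1287, 2017.

\end{thebibliography}

\appendix
\refstepcounter{section}
\renewcommand{\thesubsection}{\thesection-\arabic{subsection}}
\section*{Appendix}

\subsection{Proof of Lemma~\ref{l:division} (division)}\label{a:division}

We argue by deletion and restriction. We prove the lemma in every dimension $d\ge0$, for any nonconstant affine functions $\ell_1,\dots,\ell_n$ with gradients $-s_j$. The only assumption is that every subfamily with a common zero has independent gradients.

Each product $\ip v\xi Q_{J(v)}(t)$ vanishes on every $Y_K$. Indeed, the second factor vanishes there if $K$ meets $J(v)$, and the first does otherwise.

We use induction on $n$. If $n=0$, the hypothesis is $\sigma(t,0)=0$, so $\sigma=\sum_ic_i\xi_i$ as required. For $n\ge1$, choose affine coordinates with $\ell_n=-t_d$, and dual coordinates for $\xi$. Write
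\[
\sigma(t',0,\xi',\xi_d)=\sum_k\sigma_k(t',\xi')\,\xi_d^k.
\]
Restrict to $\{t_d=0\}$ those $\ell_j$ whose gradient is not parallel to $e_d$. The restricted family satisfies the assumption and has fewer than $n$ members. Since $\sigma$ vanishes on each $Y_{K\cup\{n\}}$, every $\sigma_k$ satisfies the hypothesis for this family. For $v=(v',0)$, the set $J(v)$ is the same in both families. By induction, we can subtract from $\sigma$ a sum of the required form so that the difference vanishes on $\{t_d=0\}$. This difference is $\ell_n\tilde\sigma$, with $\deg_t\tilde\sigma\le m-1$.

If $n\notin K$ and $E_K\ne\emptyset$, the assumption implies that $\ell_n$ is not identically zero on $E_K$. So $\tilde\sigma$ vanishes on $Y_K$. Apply the induction hypothesis to $\tilde\sigma$ and the family $\ell_1,\dots,\ell_{n-1}$. Since $\ell_nQ_{J(v)\setminus\{n\}}$ equals either $Q_{J(v)}$ or $\ell_nQ_{J(v)}$, the product $\ell_n\tilde\sigma$ has the required form. \qed

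\subsection{Proof of Lemma~\ref{l:cont} (continuation in the shapes)}\label{a:cont}

This is the usual decomposition into sectors. Put $\beta_j=\alpha_j-\mathbf 1_{j\in J}$ and $\tilde\ell_j(u_0,u)=\epsilon_j(u_0-\ip{s_j}u)$. The set
\[
\Pi=\Bigl\{(u_0,u):u_0\ge0,\ \tilde\ell_j\ge0\text{ for all }j,\ u_0+\sum_j\tilde\ell_j=1\Bigr\}
\]
is a compact polytope of dimension $d$, and $c=u/u_0$ maps its interior onto $\Delta$. Hence
\[
I_\Delta(x)=\int_\Pi\psi\prod_j\tilde\ell_j^{\,\beta_j}\,\dd\mathrm{vol},\qquad
\psi=\mathrm{const}\cdot u_0^{-d-1-\sum_j\beta_j}\,e^{\ip ux/u_0}.
\]
By \eqref{e:decay}, the exponential is $O(e^{-\delta/u_0})$ for some $\delta>0$, locally uniformly in $x\in C_\Delta$. So $\psi$ is smooth on $\Pi\times C_\Delta$ and entire in $\alpha$, and it vanishes to infinite order on $\{u_0=0\}$.

Subdivide $\Pi$ barycentrically. A simplex corresponds to a chain of faces $G_0\subset\dots\subset G_d=\Pi$ with $\dim G_k=k$. If $b_k$ is the barycentre of $G_k$, parametrise the simplex by
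\[
b_0+\sum_{k=1}^d\rho_1\cdots\rho_k\,(b_k-b_{k-1}),\qquad\rho\in[0,1]^d.
\]
The Jacobian is a constant times $\prod_k\rho_k^{d-k}$. Let $F_k$ be the set of $j$ such that $\tilde\ell_j$ vanishes on $G_{k-1}$. Then $\tilde\ell_j$ equals $\prod_{k:\,j\in F_k}\rho_k$ times a polynomial that is positive on $[0,1]^d$. The simplex therefore contributes
\[
\int_{[0,1]^d}\tilde\psi(\rho,x,\alpha)\prod_k\rho_k^{w_k-1}\,\dd\rho,\qquad w_k=\alpha(F_k)-|J\cap F_k|+d-k+1,
\]
where $\tilde\psi$ is smooth in $(\rho,x)$ and entire in $\alpha$.

If $G_{k-1}\subset\{u_0=0\}$, then $\tilde\psi$ vanishes to infinite order at $\rho_k=0$, and the factor $\rho_k^{w_k-1}$ can be absorbed into it. Otherwise $F_k$ is a flat of rank $d-k+1$. Repeated integration by parts in these remaining variables continues the integral holomorphically to all $\alpha$ for which none of their exponents satisfies $-w_k\in\N$. Condition \eqref{e:adm} guarantees this. \qed

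\end{document}
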